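# A Short Proof of the Superposition Coding Theorems for the Poisson Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nachman, and El Gamal showed that superposition coding achieves the private-message capacity region of the two-receiver, peak-limited, continuous-time Poisson broadcast channel whenever the ratio of the channel gains lies outside an explicit interval determined by the dark noise rates. This paper gives a short proof that starts from the same standard coding theorems. One application of Jensen's inequality replaces any auxiliary random variable by a binary one that is at least as good. No concave envelope is computed and no supporting hyperplane is used. The proof recovers all of their thresholds and capacity formulas, and in the more capable ranges it reduces the auxiliary alphabet from three letters to two. No capacity result is claimed inside the interval.

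## I. Introduction

The Poisson channel models a direct-detection optical link. Its capacity was found by Kabanov [1], Davis [2], and Wyner [3], the last by passing to a binary memoryless channel. Lapidoth, Telatar, and Urbanke [4] carried this reduction over to two receivers and treated the degraded case. Kim, Nachman, and El Gamal [5] went well beyond that case. They determined when the channel is less noisy, more capable, or, in a sense they introduced, effectively less noisy, and they found the capacity region in each range. Shende and Wagner [6] later treated the less noisy range by stochastic calculus.

In the Poisson broadcast channel (P-BC), the input is a waveform $X(t)\in[0,1]$, and receiver $i=1,2$ observes a Poisson process $Y_i$ of rate $A_i(X(t)+s_i)$. Here $s_i\ge0$ is the dark noise rate and $A_i>0$ is the gain. (A zero gain leaves a point-to-point channel.) Each receiver wants its own independent message, and $\mathscr C$ denotes the capacity region in nats per unit time. After renaming the receivers and rescaling time, we may assume
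$$s_1\le s_2,\qquad A_1=\alpha,\qquad A_2=1.$$

Now hold the input at $0$ or $1$ on slots of length $\Delta$, and let $Y_i^\Delta$ indicate that receiver $i$ counts exactly one photon in a slot. This gives the *binary P-BC*, for which
$$\Pr\{Y_i^\Delta=1\mid X=x\}=A_i(x+s_i)\Delta+O(\Delta^2).$$

This paper reproves the main results of [5], its Theorems 1 and 2. The proof in [5] works with weighted sum rates. It computes two families of concave envelopes by cases, matches supporting hyperplanes, and shows that the candidate region is convex by proving uniqueness of maximizers. It then differentiates the envelopes to locate the optimal inputs, once for each receiver.

We compare auxiliary random variables directly instead. Let $I_i(x)$ be the information rate to receiver $i$ at duty cycle $x$. The key observation is that $I_2(x)/(1-x)$ is a convex function of $I_1(x)/(1-x)$. Jensen's inequality then shows that any auxiliary variable can be replaced by a Z-channel, and the same step lowers the duty cycle when it is too large. A reflection exchanges the receivers, so only one of them has to be treated.

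The definitions, the thresholds, and the Z-channel form of the answer are due to [5]. The quotient $(I_1-I_2)/(1-x)$ and the monotonicity of the functions $g_1,g_2$ below also appear there, as tools for finding the envelopes. Applying Jensen's inequality to one information quantity viewed as a function of another is the idea of Mrs. Gerber's lemma, due to Wyner and Ziv [7]. Describing an auxiliary variable by its posterior follows Witsenhausen and Wyner [8], whose envelope method Xie, Courtade, and Wesel [9] applied to degraded broadcast Z channels. The equal-mean case of Lemma 3 is an extremal statement of Markov–Krein type [10].

Section II states the coding theorems that we use. Sections III and IV prove the two main theorems. Section V adds an average power constraint, and Section VI comments on the scope of the argument.

## II. Superposition coding inner bound and UV outer bound

We take three published results as given. All three are also used in [5]. Rates are nonnegative and auxiliary alphabets are finite throughout.

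* **Reduction** [3], [4]. Let $\mathscr C^\Delta$ be the capacity region of the binary P-BC. A rate pair is in $\mathscr C$ if and only if it is a limit of points of $\mathscr C^\Delta/\Delta$ along a sequence $\Delta\to0$.

* **Superposition coding** [11], [12, Ch. 5]. For a discrete memoryless broadcast channel and any $p(u,x)$, the capacity region contains all pairs with
$$R_1\le I(X;Y_1|U),\qquad R_2\le I(U;Y_2),\qquad R_1+R_2\le I(X;Y_1).$$

* **UV outer bound** [13]. Every pair in the capacity region of such a channel satisfies, for some $p(u,v,x)$,
$$R_2\le I(U;Y_2),\qquad R_1+R_2\le I(X;Y_1|U)+I(U;Y_2),\qquad R_1+R_2\le I(V;Y_1)+I(X;Y_2|V).$$

For $X\sim\mathrm{Bern}(x)$, the limit of $I(X;Y_i^\Delta)/\Delta$ is
$$I_i(x)=A_i\big[x(1+s_i)\log(1+s_i)+(1-x)s_i\log s_i-(x+s_i)\log(x+s_i)\big].$$
This function is strictly concave and vanishes at $0$ and $1$. Its maximizer is $q_i=(1+s_i)^{1+s_i}/(e\,s_i^{s_i})-s_i\in(0,1)$.

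An auxiliary variable $U$ matters only through $P=\Pr\{X=1\mid U\}$, which can be any random variable with finitely many values in $[0,1]$. The quantities $I(X;Y_i^\Delta|U)/\Delta$ and $I(U;Y_i^\Delta)/\Delta$ tend, respectively, to
$$K_i(P)=\mathsf E I_i(P),\qquad J_i(P)=I_i(\mathsf EP)-K_i(P)\ge 0.$$

Let $\mathscr S_1$ consist of the pairs that satisfy, for some $P$,
$$R_1\le K_1(P),\qquad R_2\le J_2(P),\qquad R_1+R_2\le I_1(\mathsf EP).\tag{1}$$
Letting $\Delta\to0$ in the results above (Appendix A) shows that $\mathscr S_1\subseteq\mathscr C$. It also shows that every pair in $\mathscr C$ satisfies
$$R_2\le J_2(P),\qquad R_1+R_2\le K_1(P)+J_2(P),\tag{2}$$
$$R_1+R_2\le J_1(Q)+K_2(Q)\tag{3}$$
for some $P,Q$ with $\mathsf EP=\mathsf EQ$. The same statements hold with the receivers exchanged, and we call the resulting inner bound $\mathscr S_2$.

The following standard rate transfer links the two bounds.

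**Lemma 1.** If a pair satisfies (2) and $R_1+R_2\le I_1(\mathsf EP)$ for the same $P$, then it lies in $\mathscr S_1$.

*Proof.* Write $R_2=\theta J_2(P)$ with $\theta\in[0,1]$. Using an independent coin, let $P'$ equal $P$ with probability $\theta$ and the constant $\mathsf EP$ otherwise. Then $\mathsf EP'=\mathsf EP$, $J_2(P')=R_2$, and
$$K_1(P')+R_2=\theta\big(K_1(P)+J_2(P)\big)+(1-\theta)I_1(\mathsf EP)\ge R_1+R_2.$$
So (1) holds for $P'$. ∎

## III. Less noisy and more capable P-BC

**Definition 1** ([5], after [14], [15]). Receiver $Y_1$ is *less noisy* than $Y_2$ if $I_1-I_2$ is concave on $[0,1]$. It is *more capable* if $I_1\ge I_2$ on $[0,1]$. The definitions for $Y_2$ are symmetric.

These notions refer to on-off inputs. When they are defined over all waveforms, the two coincide [6].

The breakpoints of [5] are
$$\alpha_1=\frac{1+s_1}{1+s_2},\quad
\alpha_2=\frac{1-s_2\log(1+1/s_2)}{1-s_1\log(1+1/s_1)},\quad
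\alpha_3=\frac{(1+s_2)\log(1+1/s_2)-1}{(1+s_1)\log(1+1/s_1)-1},\quad
\alpha_4=\frac{s_1}{s_2}.$$
Here and below, such ratios equal $1$ if $s_1=s_2$, and are read as limits if $0=s_1<s_2$.

Put $w_i=-I_i''=A_i/(x+s_i)$. Apart from evaluating the breakpoints, we use only the following property.

> **(M)** The functions $I_1,I_2$ are continuous on $[0,1]$ and vanish at both ends. On $(0,1)$, the functions $w_1,w_2$ are continuous and positive, and $w_2/w_1$ is nondecreasing.

It holds because $w_2/w_1=(x+s_1)/(\alpha(x+s_2))$.

Property (M) also holds for the *reflected pair*
$$\tilde I_1(x)=I_2(1-x),\qquad \tilde I_2(x)=I_1(1-x).$$
The bounds of Section II hold for this pair as well, with the rates exchanged and $P$ replaced by $1-P$. Hence anything deduced about $Y_1$ from (M) and those bounds has a reflected version about $Y_2$.

For $0\le x<1$, define
$$h_i(x)=\frac{I_i(x)}{1-x}.$$

**Lemma 2.** Assume (M).

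1. On $(0,1)$ we have $h_i'>0$, and the following ratio is nondecreasing:
$$\gamma(x):=\frac{h_2'(x)}{h_1'(x)}=\frac{\int_x^1(1-u)w_2(u)\,du}{\int_x^1(1-u)w_1(u)\,du}.\tag{4}$$
2. We have $h_2=\psi\circ h_1$, where $\psi$ is convex on the range of $h_1$ and $\psi(0)=0$.
3. The ratio $I_2/I_1$ is nondecreasing on $(0,1)$, and $q_1\le q_2$.

The proof is a few lines of calculus and is given in Appendix B.

A *Z-variable* is a random variable $Z$ that equals some $p\in[0,1]$ with probability $\beta$ and equals $1$ otherwise. It describes a binary $U$ joined to $X$ by a Z-channel. For $0\le p\le m<1$, the choice $\beta=(1-m)/(1-p)$ gives
$$\mathsf EZ=m,\qquad K_i(Z)=(1-m)h_i(p),\qquad J_i(Z)=(1-m)\big(h_i(m)-h_i(p)\big).\tag{5}$$

Both main theorems rest on the next lemma.

**Lemma 3.** Assume (M). Let $m\in[0,1)$ satisfy $m\le\mathsf EP$ and $K_1(P)\le I_1(m)$. Then there is a Z-variable with
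$$\mathsf EZ=m,\qquad K_1(Z)=K_1(P),\qquad K_2(Z)\le K_2(P).$$

*Proof.* As $p$ runs from $0$ to $m$, the quantity $(1-m)h_1(p)$ runs from $0$ to $I_1(m)$. Choose $p$ so that it equals $K_1(P)$, and take $Z$ as in (5).

To each value $x<1$ of $P$ assign the weight $c_x=\Pr\{P=x\}(1-x)/(1-m)$. Then
$$\sum_x c_x=\frac{1-\mathsf EP}{1-m}\le1,\qquad \sum_x c_xh_i(x)=\frac{K_i(P)}{1-m}.$$
Place the missing weight at $0$, where $\psi$ vanishes. Jensen's inequality gives
$$h_2(p)=\psi\Big(\sum_x c_xh_1(x)\Big)\le\sum_x c_xh_2(x).$$
Multiplying by $1-m$ yields $K_2(Z)\le K_2(P)$. ∎

**Theorem 1** (cf. [5, Theorem 1]). Let $0\le s_1\le s_2$ and $\alpha>0$. Each region below is a union over $\beta,p\in[0,1]$.

1. $Y_1$ is less noisy than $Y_2$ if and only if $\alpha\ge\alpha_1$. In that case $\mathscr C$ is given by
$$R_1\le\beta I_1(p),\qquad R_2\le I_2(\beta p+1-\beta)-\beta I_2(p).\tag{6}$$
2. $Y_1$ is more capable than $Y_2$ if and only if $\alpha\ge\alpha_2$. In that case $\mathscr C=\mathscr S_1$, and it is given by (6) together with $R_1+R_2\le I_1(\beta p+1-\beta)$.
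3. $Y_2$ is less noisy than $Y_1$ if and only if $\alpha\le\alpha_4$. In that case $\mathscr C$ is given by
$$R_1\le I_1(\beta p)-\beta I_1(p),\qquad R_2\le\beta I_2(p).\tag{7}$$
4. $Y_2$ is more capable than $Y_1$ if and only if $\alpha\le\alpha_3$. In that case $\mathscr C=\mathscr S_2$, and it is given by (7) together with $R_1+R_2\le I_2(\beta p)$.

In [5], the region of part 2 is stated as (1) with $P$ restricted to three values. That region lies between our two-valued region and $\mathscr S_1$, so it too equals $\mathscr C$. The same applies to part 4. (There, in the arXiv version of [5], the term $\beta_2I_1(p_2)$ in the bound on $R_2$ is a misprint for $\beta_2I_2(p_2)$.)

*Proof of Theorem 1.* We begin with the thresholds. The ratio $w_2/w_1$ rises from $\alpha_4/\alpha$ to $\alpha_1/\alpha$ on $(0,1)$. Comparing it with $1$ gives both less noisy conditions. Next,
$$I_i'(0)=A_i\big[(1+s_i)\log(1+1/s_i)-1\big],\qquad I_i'(1)=A_i\big[s_i\log(1+1/s_i)-1\big].$$
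So the ratio $I_2/I_1$, which is monotone by Lemma 2, rises from $\alpha_3/\alpha$ to $\alpha_2/\alpha$. Comparing it with $1$ gives both more capable conditions.

Suppose that $I_1\ge I_2$. Then (3) gives
$$R_1+R_2\le J_1(Q)+K_1(Q)=I_1(\mathsf EP),$$
so $\mathscr C=\mathscr S_1$ by Lemma 1. In (1) we may assume $\mathsf EP<1$, since $P\equiv1$ yields only the origin. Lemma 3 with $m=\mathsf EP$ then replaces $P$ by a Z-variable without lowering any of the three bounds. This proves part 2.

If $I_1-I_2$ is concave, then it is nonnegative, so part 2 applies. Concavity also gives $J_2(P)\le J_1(P)$, which makes the sum bound in (1) redundant. This proves part 1. Parts 3 and 4 follow by reflection. ∎

## IV. Effectively less noisy P-BC

**Definition 2** ([5]). Receiver $Y_1$ is *effectively less noisy* than $Y_2$ if some set $\mathcal Q\subseteq[0,1]$ has both of the following properties.

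* (E1) For each $\lambda\in[0,1]$, some maximizer of $\lambda K_1(P)+J_2(P)$ has $\mathsf EP\in\mathcal Q$.
* (E2) $J_2(P)\le J_1(P)$ whenever $\mathsf EP\in\mathcal Q$.

The definition for $Y_2$ is symmetric.

This is Definition 9 of [5], with the upper concave envelope written out as $\mathfrak C[f](q)=\max_{\mathsf EP=q}\mathsf Ef(P)$. Indeed, (E1) says that $I_2+\mathfrak C[\lambda I_1-I_2]$ attains its maximum on $\mathcal Q$, and (E2) says that $\mathfrak C[I_1-I_2]=I_1-I_2$ on $\mathcal Q$.

The two remaining breakpoints are $\alpha_{12}=g_1(q_2)$ and $\alpha_{23}=g_2(q_1)$, where
$$g_1(x)=\frac{(1+s_2)\log\frac{1+s_2}{x+s_2}-1+x}{(1+s_1)\log\frac{1+s_1}{x+s_1}-1+x},\qquad
g_2(x)=\frac{x-s_2\log(1+x/s_2)}{x-s_1\log(1+x/s_1)}.$$
Evaluating the integrals in (4) for the original and the reflected pair gives
$$\gamma(x)=g_1(x)/\alpha,\qquad \tilde\gamma(1-x)=\alpha/g_2(x).\tag{8}$$

**Theorem 2** (cf. [5, Theorem 2]). Let $0\le s_1\le s_2$ and $\alpha>0$.

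1. $Y_1$ is effectively less noisy than $Y_2$ if and only if $\alpha\ge\alpha_{12}$. In that case $\mathscr C=\mathscr S_1$, and it is given by (6).
2. $Y_2$ is effectively less noisy than $Y_1$ if and only if $\alpha\le\alpha_{23}$. In that case $\mathscr C=\mathscr S_2$, and it is given by (7).

Part 2 covers channels that Theorem 1 does not. For example, let $0=s_1<s_2$. Then $g_2(x)$ is the average of $u/(u+s_2)$ over $[0,x]$, so it is positive and strictly increasing. Hence $\alpha_3=0<\alpha_{23}<g_2(1)=\alpha_2$, and for $0<\alpha\le\alpha_{23}$ neither receiver is more capable.

*Proof of Theorem 2.* By (8), the condition in part 1 is $\gamma(q_2)\le1$. Since $\tilde I_2$ is maximized at $\tilde q_2=1-q_1$, the condition in part 2 is $\tilde\gamma(\tilde q_2)\le1$. By reflection, it suffices to prove part 1.

Assume $\gamma(q_2)\le1$. Given any $P$, put $m=\min\{\mathsf EP,q_2\}$. Since $q_1\le q_2$, both $I_1$ and $I_2$ decrease on $[q_2,1]$, so $I_i(\mathsf EP)\le I_i(m)$ for $i=1,2$. In particular $K_1(P)\le I_1(m)$, and Lemma 3 gives a Z-variable of mean $m$ with
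$$K_1(Z)=K_1(P),\qquad J_2(Z)=I_2(m)-K_2(Z)\ge J_2(P).\tag{9}$$
Because $\gamma$ is nondecreasing and $m\le q_2$, (5) gives
$$J_1(Z)-J_2(Z)=(1-m)\int_p^m\big(1-\gamma(x)\big)h_1'(x)\,dx\ \ge0.\tag{10}$$
Equivalently, $K_1(Z)+J_2(Z)\le I_1(\mathsf EZ)$.

*Capacity region.* A pair in $\mathscr C$ satisfies (2) for some $P$. By (9) it satisfies (2) for $Z$, and then (10) gives $R_1+R_2\le I_1(\mathsf EZ)$. So $\mathscr C=\mathscr S_1$ by Lemma 1.

Now write $B(P)=[0,K_1(P)]\times[0,J_2(P)]$. These rectangles cover $\mathscr S_1$. By (9) and (10), every $P$ satisfies $B(P)\subseteq B(Z)\subseteq\mathscr S_1$. Thus $\mathscr S_1$ is the union of the rectangles of all Z-variables, which is (6).

*Definition 2.* Take $\mathcal Q=[0,q_2]$. Then (9) gives (E1). If $\mathsf EP\le q_2$, then $m=\mathsf EP$, so
$$J_2(P)\le J_2(Z)\le J_1(Z)=J_1(P).$$
This is (E2).

*Necessity.* We have $J_2(P)\le I_2(\mathsf EP)$, with equality when $P$ takes only the values $0$ and $1$. So (E1) with $\lambda=0$ forces $q_2\in\mathcal Q$. If $\gamma(q_2)>1$, the integral in (10) is negative for $m=q_2$ and $p$ slightly smaller, which violates (E2). ∎

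In particular, Theorems 1 and 2 show that superposition coding is optimal whenever $\alpha\le\alpha_{23}$ or $\alpha\ge\alpha_2$. The phrase "almost always" in [5] refers to the following consequence, proved in Appendix C.

**Corollary 1.** Fix $k>0$, and draw $(\alpha,s_1,s_2)$ uniformly from $[0,1]\times[0,b]\times[0,kb]$, with no ordering imposed on $s_1,s_2$. Superposition coding is optimal with probability at least $1-\log(1+kb)/(kb)$, which tends to $1$ as $b\to\infty$.

## V. Average power constraint

For an average power limit $\sigma$, Definition 2 is modified in [5] by allowing only those $P$ with $\mathsf EP\le\sigma$. The proof above covers this version too.

**Theorem 3** (cf. [5, Theorem 3]). Let $0\le s_1\le s_2$, $\alpha>0$, and $0<\sigma\le1$. Under the average power limit $\sigma$:

1. $Y_1$ is effectively less noisy when $\alpha\ge g_1(\min\{\sigma,q_2\})$.
2. $Y_2$ is effectively less noisy when $\alpha\le g_2(\min\{\sigma,q_1\})$.

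*Proof.* In part 1, the replacement (9) gives a mean $m\le\min\{\sigma,q_2\}$. So $Z$ is allowed, and (10) holds by (8). Conditions (E1) and (E2) follow as before, with $\mathcal Q=[0,\min\{\sigma,q_2\}]$.

For part 2, reflect, so that the constraint becomes $\mathsf EP\ge1-\sigma$. Put
$$q^*=\max\{1-\sigma,\tilde q_2\}=1-\min\{\sigma,q_1\}.$$
Both $\tilde I_i$ decrease on $[q^*,1]$, and $\tilde\gamma(q^*)\le1$ by (8). Hence (9) and (10) hold with $m=\min\{\mathsf EP,q^*\}\ge1-\sigma$. Take $\mathcal Q=[1-\sigma,q^*]$. ∎

## VI. Final remarks

Once the bounds of Section II are in place, the Poisson law enters only through property (M) and the values of the breakpoints. The same proof therefore shows that superposition coding with a Z-channel is optimal for any binary-input discrete memoryless broadcast channel whose mutual information functions satisfy (M) and either $I_1\ge I_2$ or $\gamma(q_2)\le1$.

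The computer-based findings of [5] are neither used nor reproved here. They include the comparisons $\alpha_3\le\alpha_{23}$ and $\alpha_2\le\alpha_{12}$, and the numerical study of Marton's bound and the UV bound for $\alpha_{23}<\alpha<\alpha_2$.

## References

[1] Yu. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[2] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[3] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] A. Lapidoth, İ. E. Telatar, and R. Urbanke, "On wide-band broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 12, pp. 3250–3258, 2003.

[5] H. Kim, B. Nachman, and A. El Gamal, "Superposition coding is almost always optimal for the Poisson broadcast channel," arXiv:1508.04228, 2015.

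[6] N. V. Shende and A. B. Wagner, "The stochastic-calculus approach to multi-receiver Poisson channels," arXiv:1708.04258, 2017.

[7] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[8] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[9] B. Xie, T. Courtade, and R. D. Wesel, "Optimal encoding schemes for several classes of discrete degraded broadcast channels," arXiv:0811.4162.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[11] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[13] C. Nair and A. El Gamal, "An outer bound to the capacity region of the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

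[14] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (Keszthely, 1975). North-Holland, 1977.

[15] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

## Appendix A. The limit $\Delta\to0$

Let $H$ be the binary entropy function, and let $a_i,b_i$ be the probabilities that $Y_i^\Delta=1$ given $X=0,1$, respectively. For $X\sim\mathrm{Bern}(x)$,
$$I(X;Y_i^\Delta)=H\big(xb_i+(1-x)a_i\big)-xH(b_i)-(1-x)H(a_i).$$
Uniformly for bounded $z\ge0$,
$$H(z\Delta)/\Delta=-z\log z+z(1-\log\Delta)+O(\Delta).$$
The terms linear in $z$ cancel, and $z\log z$ is uniformly continuous on bounded sets. Thus $I(X;Y_i^\Delta)/\Delta\to I_i(x)$ uniformly in $x$. The convergence to $K_i(P)$ and $J_i(P)$ is therefore uniform over all $P$.

The reduction and the superposition coding theorem now give $\mathscr S_1\subseteq\mathscr C$. For a pair in $\mathscr C$, the reduction and the UV bound give (2) and (3) up to errors that tend to zero, for sequences $P_n,Q_n$ with $\mathsf EP_n=\mathsf EQ_n$. The triples $(\mathsf EP,K_1(P),K_2(P))$ form the convex hull of the curve $\{(x,I_1(x),I_2(x)):0\le x\le1\}$, which is compact. Passing to a subsequence gives (2) and (3) exactly. Compactness also shows that the maximizers in (E1) exist.

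## Appendix B. Proof of Lemma 2

1. Since $I_i(1)=0$, Taylor's formula with integral remainder gives
$$(1-x)^2h_i'(x)=I_i(x)+(1-x)I_i'(x)=\int_x^1(1-u)w_i(u)\,du>0.$$
(If $w_i$ is unbounded near $1$, expand $I_i(y)$ about $x$ and let $y\uparrow1$, using monotone convergence.) This proves (4). Thus $\gamma(x)$ is the average over $[x,1)$ of the nondecreasing function $w_2/w_1$, with the fixed weight $(1-u)w_1(u)$. Raising $x$ discards the smallest values, so $\gamma$ is nondecreasing.

2. The function $\psi=h_2\circ h_1^{-1}$ is continuous and vanishes at $0$. Its derivative $\gamma\circ h_1^{-1}$ is nondecreasing on the interior of its domain, so $\psi$ is convex.

3. By part 2, $\psi(y)/y$ is nondecreasing, and hence so is $I_2/I_1=\psi(h_1)/h_1$. Therefore $I_2=(I_2/I_1)\,I_1$ is strictly increasing on $(0,q_1]$, which gives $q_2\ge q_1$. ∎

## Appendix C. Proof of Corollary 1

If $s_1\ge s_2$ and $0<\alpha\le1$, then $w_1\le w_2$. So $Y_2$ is less noisy, and Theorem 1 applies after renaming the receivers.

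If $s_1<s_2$, Theorem 1 covers every $\alpha$ outside $(\alpha_4,\alpha_1)$. This interval has length
$$\alpha_1-\alpha_4=\frac{s_2-s_1}{s_2(1+s_2)}\le\frac1{1+s_2}.$$
The average of $1/(1+s_2)$ over $[0,kb]$ is $\log(1+kb)/(kb)$. ∎
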